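\documentclass{llncs}
\usepackage{amsfonts,amssymb,amsmath}

\def\LF{\mbox{{\tt LeapFrog}}}
\def\Comb{\mbox{{\tt Comb}}}
\def\Tide{\mbox{{\tt Tide}}}
\def\Round{\mbox{{\tt Round}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\sloppy
\title{Randomized Beachcombing:\\ Online Search with Competitive Ratio Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Online Beachcombers' Problem, $n$ robots leave the origin of a
half-line. Robot $r_i$ can search at speed $s_i$, or walk without searching at
speed $w_i>s_i$. The robots follow a schedule that does not depend on $L$, and
the time at which all of $[0,L]$ has been searched is compared with the optimal
time for known $L$. Czyzowicz, Gasieniec, Georgiou, Kranakis and MacQuarrie gave
a $2$-competitive algorithm. By a theorem of Bampas, Czyzowicz, Ilcinkas and
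Klasing, no deterministic algorithm has a smaller ratio.

We show that the ratio drops below $2$ if the robots share one random number,
drawn independently of $L$. Our algorithm is $1.885$-competitive in expectation
for any number of robots with any speeds. For every fixed $\epsilon>0$ we also
compute, in polynomially many arithmetic steps, a randomized schedule whose
ratio is within a factor $1+\epsilon$ of the best possible for the given robots.
For two robots we determine the optimal worst-case randomized ratio, as an
explicit max-min expression lying between $1.737$ and $1.75$. In particular, no
randomized algorithm is better than $1.737$-competitive in general. When all
walking speeds are equal, randomization gives no advantage.

\vspace{0.2cm}
\noindent
{\bf Key words and phrases.}
Competitive Ratio, Mobile Robots, Online Search, Randomized Algorithm, Schedule.
\end{abstract}

\section{Introduction}

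A group of robots has to inspect every point of a segment, starting from one of
its ends. Inspection is slow, and a robot advances faster over ground that it
leaves to the others. This is the {\em Beachcombers' Problem} of Czyzowicz et
al.~\cite{CGGKM}. If the length of the segment is known, the slow walkers should
search its beginning while the fast walkers hurry towards its end. If the length
is unknown, the best deterministic strategy keeps a group of fast walkers
together and abandons all other robots. This can take almost twice as long.

An abandoned robot is useful only if the others leave a stretch of ground for
it. While it walks to that stretch, the searched prefix of the half-line does
not grow. Once the stretch is done, the prefix jumps forward, because the others
have been working further ahead. An adversary who knows the schedule ends the
segment just after the start of such a stretch. We place the stretches at random
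scales and prove that the jumps can be made to outweigh the delays by a fixed
margin, whatever the speeds are.

\subsection{Preliminaries}

A {\em collection} $\cR$ consists of robots $r_1,\ldots,r_n$ with known speeds
$0<s_i<w_i$. We number them so that $w_1\ge\cdots\ge w_n$. All start at the
origin of $[0,\infty)$ at time $0$. A {\em schedule} gives each robot a sequence
of moves of constant velocity, finitely many in any bounded period of time. In a
move, $r_i$ either searches at speed at most $s_i$ or walks at speed at most
$w_i$. Waiting and turning are allowed. The {\em completion time} $T(L)$ is the
first time by which every point of $[0,L]$ has been searched.

Put
$$
b_i=\frac{s_i}{w_i-s_i},\qquad P_0=1,\qquad
P_i=\prod_{j\le i}\Bigl(1-\frac{s_j}{w_j}\Bigr),
$$
so that $P_{i-1}-P_i=b_iP_i$. We use the solution of the offline problem.

\begin{theorem}[\cite{CGGKM}]\label{thm:offline}
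The least possible value of $T(L)$ is $L/g$, where
$$
g=\sum_{i=1}^n s_iP_{i-1}=\sum_{i=1}^n w_ib_iP_i
$$
is called the {\em search power} of $\cR$.
\end{theorem}

\begin{definition}[Randomized Online Beachcombers' Problem]
A {\em randomized schedule} is a probability distribution over schedules. It is
{\em $c$-competitive} if $\E\,T(L)\le cL/g$ for every positive integer $L$. We
write $\rho(\cR)$ for the infimum of all $c$ such that $\cR$ has a
$c$-competitive randomized schedule.
\end{definition}

This is the online model of~\cite{CGGKM}, with a common random choice made
before the start and an oblivious adversary. The randomized schedules that we
construct meet their bounds for all real $L\ge1$. Our lower bounds need only
integer $L$, since by monotonicity a $c$-competitive schedule satisfies
\begin{equation}\label{eq:real}
\E\,T(x)\le c(x+1)/g\qquad\mbox{for all real }x>0 .
\end{equation}

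Suppose that $r_i$ moves to the right at full speed and searches a total length
$u$ of $[0,x]$. Then it reaches $x$ at time
$$
\theta_i(x,u)=\frac{u}{s_i}+\frac{x-u}{w_i}=\frac{x+u/b_i}{w_i}.
$$
An {\em assignment} is a partition of $(0,\infty)$ into sets $A_1,\ldots,A_n$
made of intervals of the form $(y,y']$, finitely many of which meet any bounded
set. We define
\begin{equation}\label{eq:assign}
\begin{gathered}
a_i(x)=|A_i\cap(0,x]|,\qquad h(x)=\theta_i(x,a_i(x))\ \mbox{ for }x\in A_i,\\
T(L)=\sup_{0<x\le L}h(x).
\end{gathered}
\end{equation}
This $T$ is the completion time when each $r_i$ moves to the right at full speed
and searches exactly $A_i$. We identify the assignment with that schedule.

\begin{lemma}\label{lem:normal}
For every schedule with finite completion times there is an assignment whose
completion time is no larger for any $L$.
\end{lemma}

The routine proof is in the Appendix. We also use {\em $q$-periodic
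assignments}, where $q>1$. These are partitions with $qA_i=A_i$ for all $i$ and
with finitely many intervals in $(1,q]$. Their intervals may accumulate at $0$,
but~\eqref{eq:assign} still defines $T$, and $T(qx)=qT(x)$.

\begin{lemma}\label{lem:scale}
Every $q$-periodic assignment satisfies
$$
\rho(\cR)\le\frac{g}{\ln q}\int_1^q\frac{T(x)}{x^2}\,dx .
$$
For any $\epsilon>0$, it yields an explicit randomized schedule whose ratio
exceeds the right-hand side by at most $\epsilon$.
\end{lemma}

\begin{proof}
Multiply all sets by $q^{-\xi}$, where $\xi$ is uniform in $(0,1]$. The expected
completion time of $[0,L]$, divided by $L$, becomes
$$
\int_0^1\frac{T(q^\xi L)}{q^\xi L}\,d\xi
=\frac1{\ln q}\int_1^q\frac{T(x)}{x^2}\,dx .
$$
Now give all of $(0,\epsilon s_1/g]$ to $r_1$. The result is an assignment, and
no completion time grows by more than $\epsilon/g$. \qed
\end{proof}

\subsection{Related Work}

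Czyzowicz et al.~\cite{CGGKM} introduced the problem and solved its offline
version with the algorithm \Comb. They proved that their online algorithm \LF\
is $2$-competitive, that its ratio can be arbitrarily close to $2$ for two
robots, and that it is at most about $1.29843$ for equal walking speeds. They
conjectured that no online algorithm improves on the constant $2$. Bampas et
al.~\cite{BCIK} proved that, for every collection, \LF\ maximizes
$\inf_L L/T(L)$ among deterministic schedules, where $L$ ranges over the
positive integers. Hence $2$ is the optimal deterministic ratio, already for two
robots. They also extended their result to real $L\ge1$. Offline variants with
several starting points or on a cycle are treated in~\cite{BCIK,Multi}. We know
of no earlier randomized bound for the online problem.

Several general techniques are borrowed from other work. Scaling a geometric
strategy by a log-uniform random factor is classical in linear search; see Beck
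and Newman~\cite{BN} and Kao, Reif and Tate~\cite{KRT}. Our lower bounds average
over inputs, as in Yao's principle~\cite{Yao}. The goal of approximating an
optimal competitive ratio to any precision was formulated by G\"unther et
al.~\cite{GMMW} for online scheduling, where geometric rounding is a standard
tool. Each round of our algorithm is a version of \Comb\ for robots that have
already done some work.

\subsection{Outline and Results of the Paper}

Section~\ref{sec:alg} describes the randomized algorithm \Tide.
Section~\ref{sec:comp} proves that it is $1.885$-competitive for every
collection (Theorem~\ref{thm:main}). Section~\ref{sec:ptas} shows how to compute
a $(1+\epsilon)\rho(\cR)$-competitive schedule for any given $\cR$
(Theorem~\ref{thm:ptas}). This is an approximate randomized counterpart of the
optimality theorem of~\cite{BCIK}. Section~\ref{sec:two} determines the supremum
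of $\rho(\cR)$ over collections of two robots (Theorem~\ref{thm:two}) and
settles the case of equal walking speeds. Over all collections we obtain
$$
1.737\le\sup_{\cR}\rho(\cR)<1.885 ;
$$
we do not determine this last supremum exactly. Section~\ref{sec:concl} lists
open problems. Three technical lemmas are proved in the Appendix together with
Lemma~\ref{lem:normal}.

\section{The Randomized Search Algorithm}\label{sec:alg}

We choose the unit of time so that $g=1$. The algorithm builds an assignment
from left to right. It maintains a {\em frontier} $x$, meaning that $(0,x]$ has
been assigned, and the {\em loads} $u_i=a_i(x)$. Thus $\sum_iu_i=x$.

In a round with deadline $t$, the robots take turns from the slowest walker to
the fastest. Each takes the longest piece starting at the frontier that it can
finish by time $t$, without passing a given point $X$.

\begin{center}
\fbox{\begin{minipage}{11.5cm}
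{\bf procedure} \Round$(t,X)$;\\
1.\hspace*{0.2cm} {\bf for} $i\leftarrow n$ {\bf downto} $1$ {\bf do}\\
2.\hspace*{0.7cm} $d\leftarrow\max\bigl\{0,\ \min\{X-x,\ (b_i(w_it-x)-u_i)/(1+b_i)\}\bigr\}$;\\
3.\hspace*{0.7cm} add $(x,x+d]$ to $A_i$; \ $x\leftarrow x+d$; \ $u_i\leftarrow u_i+d$;
\end{minipage}}
\end{center}

Rounds are grouped into {\em epochs}. The deadlines within an epoch are closely
spaced. Between epochs the deadline jumps by a factor $4/3$, which gives slow
walkers time to reach the frontier. Put $\tau=5/2$ and $N=2000$.

\begin{center}
\fbox{\begin{minipage}{11.5cm}
{\bf Algorithm} \Tide;\\
1.\hspace*{0.2cm} draw $\xi$ uniformly from $(0,1]$ and let $X_k=3^{k-\xi}$ for $k\ge0$;\\
2.\hspace*{0.2cm} $x\leftarrow0$; \ $u_i\leftarrow0$ and $A_i\leftarrow\emptyset$ for all $i$;\\
3.\hspace*{0.2cm} {\bf for} $k\leftarrow0,1,2,\ldots$ {\bf do} \hspace{0.3cm}\{epoch $k$\}\\
4.\hspace*{0.7cm} {\bf for} $j\leftarrow0$ {\bf to} $N$ {\bf do}
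\ \Round$\bigl(\tau\,(9/4)^{j/N}X_k,\ X_{k+1}\bigr)$;
\end{minipage}}
\end{center}

Given $\xi$, each robot can compute the assignment by itself, with $O(n)$
arithmetic steps per epoch after sorting. The rounds only serve to define the
assignment; the robots never wait for one another. Write $y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:round}
Every piece assigned by \Round$(t,X)$ is searched by time $t$. If the frontier
$x_i$ just after the turn of $r_i$ is less than $X$, then at that moment
$u_i\ge b_i(w_it-x_i)_+$.
\end{lemma}

\begin{proof}
The inequality $\theta_i(x+d,u_i+d)\le t$ is equivalent to
$u_i+d\le b_i(w_it-x-d)$, and so to $d\le d^*$, where
$d^*=(b_i(w_it-x)-u_i)/(1+b_i)$. If $d>0$, then $d\le d^*$, which gives the
first claim. If $x+d<X$, then $d\ge d^*$, which gives the second. \qed
\end{proof}

The deadlines increase throughout the algorithm. Hence, after a round with
deadline $t$, the whole assigned prefix is searched by time $t$.

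\section{Competitiveness of the Randomized Search}\label{sec:comp}

We bound the load of each robot in two ways: by what it received in the first
round of the epoch, and by what it must have received by the current round. The
first bound is good for slow walkers and the second for fast ones. The next
lemma supplies the weights with which we combine them.

\begin{lemma}\label{lem:weight}
For every $z\in[1,9/4]$ there is a non-increasing function
$\psi:[0,1]\to[0,1]$ with $\int_0^1\psi\ge10/(7z+3)$ and
\begin{equation}\label{eq:weight}
p\bigl(1+(z-1)\psi(p)\bigr)+\frac{2z}{3}\int_p^1\psi\ \le\ 1
\qquad\mbox{for all }p\in[0,1].
\end{equation}
\end{lemma}

The function is given explicitly in the Appendix. Now define
$$
f(z)=\frac{5z(7z-1)}{4(7z-2)} .
$$
It is increasing for $z\ge1$, with $f(1)=3/2$ and $f(9/4)>3$.

\begin{lemma}\label{lem:progress}
After the round of epoch $k$ with deadline $\tau zX_k$, the frontier is at least
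$X_k\min\{3,f(z)\}$. In particular, epoch $k$ ends with frontier $X_{k+1}$.
\end{lemma}

\begin{proof}
Define $V_{n+1}=0$ and then $V_n,\ldots,V_1$ by
\begin{equation}\label{eq:V}
v_i:=V_i-V_{i+1}=b_i\Bigl(\tau w_i-1-\frac23V_i\Bigr)_+ .
\end{equation}
Each equation has a unique solution $V_i\ge V_{i+1}$, because its left side
increases with $V_i$ and its right side does not. Let $U_i=\sum_{j\ge i}u_j$. We
prove the lemma by induction on $k$, together with the following claim: from the
end of the first round of epoch $k$ onwards,
\begin{equation}\label{eq:inv}
U_i\ge X_kV_i\qquad\mbox{for all }i .
\end{equation}
Fix $k$, and rescale lengths and times by the same factor so that $X_k=1$.

\smallskip\noindent{\em The first round.}
Its deadline is $\tau$. By Theorem~\ref{thm:offline}, the frontier after it is
at most $\tau<3$. So Lemma~\ref{lem:round} gives $u_i\ge b_i(\tau w_i-x_i)_+$
for every $i$. Suppose that~\eqref{eq:inv} fails at the end of this round, and
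take the largest $i$ with $U_i<V_i$.

If $k=0$, then $x_i=U_i<3$, and so $x_i\le1+\frac23U_i<1+\frac23V_i$. If
$k\ge1$, then by induction the round started with frontier $1$ and with
$U_i\ge V_i/3$. Hence $x_i\le1+U_i-V_i/3<1+\frac23V_i$. In both cases
$u_i\ge v_i$ by~\eqref{eq:V}. Then $U_i=u_i+U_{i+1}\ge v_i+V_{i+1}=V_i$, a
contradiction. Since loads never decrease, \eqref{eq:inv} follows.

\smallskip\noindent{\em An arbitrary round.}
Consider the loads after the round with deadline $t=\tau z$, and suppose that
the frontier $F=\sum_iu_i$ is less than $3$. Lemma~\ref{lem:round}
and~\eqref{eq:V} give, respectively,
\begin{align}
t\,b_iw_i&\le u_i+b_iF,\label{eq:fast}\\
t\,b_iw_i&\le z\Bigl(v_i+b_i+\frac23b_iV_i\Bigr).\label{eq:slow}
\end{align}
Take $\psi$ from Lemma~\ref{lem:weight} and put $Y=\int_0^1\psi$. Let $\psi_i$
be the mean of $\psi$ on the interval $[P_i,P_{i-1}]$, whose length is $b_iP_i$.
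Then
$$
\sum_{i\le j}b_iP_i\psi_i=\int_{P_j}^1\psi\le Y,\qquad
\sum_{i}b_iP_i(1-\psi_i)\le1-Y .
$$
Multiply~\eqref{eq:fast} by $P_i(1-\psi_i)$ and~\eqref{eq:slow} by $P_i\psi_i$,
and sum over $i$. The left sides add up to $tg=t$. Using
$V_i=\sum_{j\ge i}v_j$ on the right, we obtain
\begin{equation}\label{eq:sum}
t\le F(1-Y)+zY+\sum_jP_j(1-\psi_j)u_j
+\sum_j\Bigl(zP_j\psi_j+\frac{2z}3\int_{P_j}^1\psi\Bigr)v_j .
\end{equation}
Put $c_0=0$ and $c_j=1-P_j(1-\psi_j)$ for $j\ge1$. As $\psi_j\le\psi(P_j)$,
inequality~\eqref{eq:weight} shows that the coefficient of $v_j$
in~\eqref{eq:sum} is at most $c_j$. The sequence $c_j$ is non-decreasing,
because $P_j$ decreases and $\psi_j$ does not. Hence, by~\eqref{eq:inv},
$$
\sum_jc_jv_j=\sum_j(c_j-c_{j-1})V_j\le\sum_j(c_j-c_{j-1})U_j=\sum_jc_ju_j .
$$
So the two sums in~\eqref{eq:sum} total at most $\sum_ju_j=F$, and
$$
F\ge z\,\frac{\tau-Y}{2-Y}.
$$
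Since $\tau>2$, the right side increases with $Y$. For $Y=10/(7z+3)$ it equals
$f(z)$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every collection of robots and every real $L\ge1$, Algorithm \Tide\
satisfies $\E\,T(L)<1.885\,L/g$.
\end{theorem}

\begin{proof}
Keep $g=1$. As $X_0<1\le L$, there is a unique $k\ge0$ with
$y=L/X_k\in(1,3]$. The variable $\log_3y$ is uniform in $(0,1]$. Let $z(y)$ be
the least $z\ge1$ with $f(z)\ge y$. It is at most the solution
$$
z_1=\frac{89+\sqrt{4561}}{70}=2.23621\ldots<\frac94
$$
of $f(z_1)=3$. Put $\sigma=(9/4)^{1/N}<1.00041$. Epoch $k$ has a round with
deadline $\tau zX_k$ for some $z\in[z(y),\sigma z(y)]$. By
Lemmas~\ref{lem:round} and~\ref{lem:progress}, $T(L)\le\sigma\tau z(y)L/y$.
Therefore
$$
\frac{\E\,T(L)}{L}\le\frac{\sigma}{\ln3}\cdot\tau\int_1^3\frac{z(y)}{y^2}\,dy .
$$
Exchanging the order of integration, and using
$\tau/f(z)=4/z-14/(7z-1)$, we get
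\begin{align*}
\tau\int_1^3\frac{z(y)}{y^2}\,dy
&=\frac{2\tau}3+\int_1^{z_1}\Bigl(\frac{\tau}{f(z)}-\frac\tau3\Bigr)dz\\
&=\frac53+4\ln z_1-2\ln\frac{7z_1-1}{6}-\frac56(z_1-1)<2.0699 .
\end{align*}
Finally, $1.00041\cdot2.0699/\ln3<1.885$. \qed
\end{proof}

\section{Nearly Optimal Schedules for a Given Collection}\label{sec:ptas}

The deadlines of \Tide\ depend on the robots only through $g$. With more
computation we can approach the best randomized schedule for the robots at hand.

\begin{theorem}\label{thm:ptas}
Given a collection $\cR$ of $n$ robots and $0<\epsilon\le1/2$, a description of
a $(1+\epsilon)\rho(\cR)$-competitive randomized schedule can be computed in
$(n/\epsilon)^{O(1/\epsilon^2)}$ arithmetic steps.
\end{theorem}

Let $g=1$ and $\rho=\rho(\cR)$, so that $1\le\rho\le2$. Put
$$
K=\Bigl\lceil\frac1{\epsilon\ln(1+\epsilon)}\Bigr\rceil,\qquad
y_j=(1+\epsilon)^j,\qquad Q=y_K,\qquad M=\lceil n/\epsilon\rceil .
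$$
For $1\le j\le K$, cut the cell $C_j=(y_{j-1},y_j]$ into $M$ equal pieces. A
{\em plan} gives $m_{ij}$ pieces of $C_j$ to $r_i$, where $\sum_im_{ij}=M$. It
{\em meets} the deadlines $t=(t_1,\ldots,t_K)$, $t_1\le\cdots\le t_K$, if
\begin{equation}\label{eq:meets}
\theta_i\Bigl(y_j,\sum_{l\le j}\frac{m_{il}}{M}|C_l|\Bigr)\le t_j
\qquad\mbox{whenever }m_{ij}>0 .
\end{equation}
The {\em cost} of the deadlines is
$$
W(t)=\sum_{j=1}^Kt_j\Bigl(\frac1{y_{j-1}}-\frac1{y_j}\Bigr)+\frac{t_K}{Q}.
$$
The last term pays for the delay caused by repeating the plan at all scales.

\begin{lemma}\label{lem:plan1}
If a plan meets $t$, then its $Q$-periodic extension satisfies
$\int_1^QT(x)x^{-2}dx\le W(t)$.
\end{lemma}

\begin{proof}
Let $\mu_i$ be the total length that the plan gives to $r_i$.
By~\eqref{eq:meets}, $\mu_i/(b_iw_i)\le t_K$. In the extension
$a_i(1)=\mu_i/(Q-1)$, and this load delays $r_i$ by at most $d=t_K/(Q-1)$. So
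$h\le t_j+d$ on $C_j$. By periodicity, $h\le(t_K+d)/Q=d$ on $(0,1]$. Hence
$T\le t_j+d$ on $C_j$. It remains to note that $\int_1^Qd\,x^{-2}dx=t_K/Q$. \qed
\end{proof}

\begin{lemma}\label{lem:plan2}
Some plan meets deadlines $t_j\ge1$ that are powers of $1+\epsilon$ and satisfy
$W(t)\le(1+\epsilon)^4(1+2\epsilon)\rho\ln Q$.
\end{lemma}

\begin{proof}
Take a $(1+\epsilon)\rho$-competitive randomized schedule and put
$t_j^0=\epsilon\,T(y_j/\epsilon)$. By~\eqref{eq:real},
$\E\,t^0_j\le(1+\epsilon)^2\rho y_j$. The function $W$ is linear with positive
coefficients, and
$$
W(y_1,\ldots,y_K)=K\epsilon+1\le(1+2\epsilon)\ln Q .
$$
Here we used $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$ and $\ln Q\ge1/\epsilon$.
So some outcome with finite completion times has
$W(t^0)\le(1+\epsilon)^2(1+2\epsilon)\rho\ln Q$. Apply Lemma~\ref{lem:normal} to
it and multiply all lengths by $\epsilon$. This gives an assignment that
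completes $[0,y_j]$ by time $t_j^0$ for each $j$. Theorem~\ref{thm:offline}
shows that $t^0_j\ge1$.

For each $j$, the integers $\lfloor(M+n)|A_i\cap C_j|/|C_j|\rfloor$ sum to at
least $M$. Decrease them to non-negative integers $m_{ij}$ with sum $M$. Then
$m_{ij}|C_j|/M\le(1+\epsilon)|A_i\cap C_j|$. Suppose $m_{ij}>0$ and let $y$ be
the last point of $A_i\cap C_j$. Since $y_j\le(1+\epsilon)y$, the left side
of~\eqref{eq:meets} is at most
$(1+\epsilon)\theta_i(y,a_i(y))\le(1+\epsilon)t^0_j$. Let $t_j$ be
$(1+\epsilon)t_j^0$ rounded up to a power of $1+\epsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ptas}]
The deadlines of Lemma~\ref{lem:plan2} lie in $[1,96\,Q\ln Q]$, because
$t_K\le QW(t)$. This range contains $O(K)$ powers of $1+\epsilon$, so there are
$2^{O(K)}$ non-decreasing sequences $t$ to try.

For fixed $t$, condition~\eqref{eq:meets} constrains each robot's vector
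$(m_{i1},\ldots,m_{iK})$ separately. For $i=1,\ldots,n$ in turn, compute which
vectors of $\{0,\ldots,M\}^K$ are sums of admissible vectors of
$r_1,\ldots,r_i$. In $O(nK(M+1)^{2K})$ steps this decides whether
$(M,\ldots,M)$ can be reached, and finds a plan meeting $t$ if there is one.

Choose the feasible $t$ of least cost. By Lemmas~\ref{lem:scale},
\ref{lem:plan1} and~\ref{lem:plan2}, its plan yields a randomized schedule of
ratio at most $(1+\epsilon)^4(1+2\epsilon)\rho+\epsilon=(1+O(\epsilon))\rho$.
Since $K=O(1/\epsilon^2)$, dividing $\epsilon$ by a constant proves the theorem.
\qed
\end{proof}

\section{Tight Bounds in Two Special Cases}\label{sec:two}

\subsection{Two Robots}

For $1<\beta<q$, let
$$
A(\beta,q)=\bigcup_{j\in\mathbb{Z}}(q^j,\beta q^j],\qquad
\bar a=|A(\beta,q)\cap(0,\beta]|=\frac{q(\beta-1)}{q-1}.
$$
For $k,\eta>0$, define
$$
J(k,\eta;\beta,q)=k\ln\beta+\int_\beta^q\frac{\max\{k\beta,\ x-\eta\bar a\}}{x^2}\,dx .
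$$
Whenever $\beta\le k\beta+\eta\bar a\le q$, integration gives
\begin{equation}\label{eq:J}
J(k,\eta;\beta,q)=k(1+\ln\beta)-1+\frac{\eta\bar a}{q}+\ln\frac{q}{k\beta+\eta\bar a}.
\end{equation}
Finally, put
$$
\Phi(k)=\inf_{1<\beta<q}\frac{J(k,1;\beta,q)}{\ln q},\qquad
\rho_2=\sup_{k\ge1}\Bigl(1+\frac1k\Bigr)\Phi(k).
$$
Letting $q\to\infty$ with $\beta$ fixed shows that $\Phi(k)\le1$.

\begin{theorem}\label{thm:two}
The supremum of $\rho(\cR)$ over all collections of two robots equals $\rho_2$,
and $1.737\le\rho_2\le1.75$.
\end{theorem}

Two parts of the proof are numerical and are given in the Appendix.

\begin{lemma}\label{lem:numbers}
$1.737\le\rho_2\le1.75$.
\end{lemma}

\begin{lemma}\label{lem:easycase}
If $n=2$, $w_1\ge w_2$ and $s_2>s_1$, then $\rho(\cR)\le1.73$.
\end{lemma}

We need a second description of $\Phi$. The substitution $\alpha=\bar a/\beta$,
$R=q/\beta$ maps the pairs $1<\beta<q$ bijectively onto the pairs $0<\alpha<1<R$.
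Its inverse is $q=(R-\alpha)/(1-\alpha)$, $\beta=q/R$. Under it, the inequality
$J(k,1;\beta,q)\ge\lambda\ln q$ becomes
\begin{equation}\label{eq:gap}
\int_1^R\frac{\max\{k,\ x-\alpha\}}{x^2}\,dx\ \ge\
k\ln R-(k-\lambda)\ln\frac{R-\alpha}{1-\alpha}.
\end{equation}
Thus $\Phi(k)\ge\lambda$ if and only if~\eqref{eq:gap} holds for all
$0<\alpha<1<R$.

For a set $A\subseteq(0,\infty)$, write $a(x)=|A\cap(0,x]|$ and
$\ell(x)=\sup(A\cap(0,x])$, with $\sup\emptyset=0$. Define the non-decreasing
function
$$
T_{k,A}(x)=\max\{x-a(x),\ k\ell(x)\}.
$$
For $k\ge1$ and $A=A(\beta,q)$ we have
$\int_1^qT_{k,A}(x)x^{-2}dx=J(k,1;\beta,q)$. The next lemma says that irregular
sets do no better on average than the sets $A(\beta,q)$.

\begin{lemma}\label{lem:potential}
Let $(A_1,A_2)$ be an assignment, $A=A_2$ and $k\ge1$. Then
$$
\liminf_{X\to\infty}\frac1{\ln X}\int_1^X\frac{T_{k,A}(x)}{x^2}\,dx\ge\Phi(k).
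$$
\end{lemma}

\begin{proof}
Put $\lambda=\Phi(k)\le1$. If $A_1$ or $A_2$ is bounded, then
$T_{k,A}(x)\ge x-O(1)$ and we are done. Otherwise choose $x_0\in A_2$ with
$0<a(x_0)<x_0$. For $x\ge x_0$ define
$$
\Psi(x)=k\ln x-(k-\lambda)\ln(x-a(x)),
$$
so that $\Psi(x)\ge\lambda\ln x$. We claim that
\begin{equation}\label{eq:pot}
\int_y^{y'}\frac{T_{k,A}(x)}{x^2}\,dx\ge\Psi(y')-\Psi(y)
\end{equation}
holds for $y\ge x_0$ in two situations.

First let $(y,y']\subseteq A_2$. On this interval $x-a(x)$ is constant and
$T_{k,A}(x)\ge kx$, which gives~\eqref{eq:pot}. Next let $(y,y']\subseteq A_1$
with $y\in A_2$. On this interval $a(x)=a(y)$ and $\ell(x)=y$. After rescaling
by $y$, \eqref{eq:pot} is exactly~\eqref{eq:gap} with $\alpha=a(y)/y$ and
$R=y'/y$.

Every interval $(x_0,X]$ splits into finitely many intervals of these two kinds.
Summing~\eqref{eq:pot} shows that the integral over $(x_0,X]$ is at least
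$\lambda\ln X-\Psi(x_0)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
{\em Lower bound.} Fix $k\ge1$ and $0<\delta<1$, and take
$$
s_1=1,\quad w_1=1/\delta,\quad s_2=(1-\delta)/k,\quad w_2=1/k .
$$
Then $g=1+(1-\delta)^2/k$. In any assignment, completing $[0,x]$ requires $r_1$
to search a length $x-a_2(x)$ and $r_2$ to reach its last point in $(0,x]$.
Hence $T\ge T_{k,A_2}$. For a $c$-competitive randomized schedule,
\eqref{eq:real}, Fatou's lemma and Lemmas~\ref{lem:normal}
and~\ref{lem:potential} give
$$
\frac cg\ \ge\ \liminf_{X\to\infty}\E\Bigl[\frac1{\ln X}\int_1^X\frac{T(x)}{x^2}\,dx\Bigr]
\ \ge\ \Phi(k).
$$
Letting $\delta\to0$ shows that the supremum of $\rho(\cR)$ is at least
$(1+1/k)\Phi(k)$, for every $k\ge1$.

\smallskip\noindent{\em Upper bound.} By Lemmas~\ref{lem:numbers}
and~\ref{lem:easycase} we may assume $s_2\le s_1$. Normalize $s_1=1$, and put
$\eta=1-1/w_1\in(0,1)$ and $k=1/(\eta s_2)$. Then $k\eta\ge1$ and $g=1+1/k$.

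Take any $A=A(\beta,q)$, with its functions $a$ and $\ell$. Give
$A_2=\eta^{-1}A$ to $r_2$ and the rest to $r_1$. We show that $h\le T_{k,A}$.
If $x\in A_2$, then $\eta x\in A$, so $h(x)\le x/s_2=k\eta x\le k\ell(x)$. If
$x\in A_1$, then
$$
h(x)=x-\eta a_2(x)=x-a(\eta x).
$$
When $\ell(x)\le\eta x$, this equals $x-a(x)$. Otherwise it is at most
$x\le k\eta x<k\ell(x)$.

Since $T_{k,A}$ is non-decreasing, $T\le T_{k,A}$. Lemma~\ref{lem:scale} now
gives $\rho(\cR)\le gJ(k,1;\beta,q)/\ln q$. Taking the infimum over $\beta$ and
$q$ yields $\rho(\cR)\le(1+1/k)\Phi(k)\le\rho_2$. \qed
\end{proof}

\subsection{Equal Walking Speeds}

\begin{proposition}
If all robots have the same walking speed $w$, then no randomized schedule has a
smaller competitive ratio than \LF.
\end{proposition}

\begin{proof}
Put $B=\sum_ib_i$. In this case \LF\ gives $r_i$ a length $b_i/B$ of each unit
interval~\cite{CGGKM}. So for integer $L$ it completes $[0,L]$ by time $L/S$,
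where $1/S=(1+1/B)/w$. For any assignment, the Cauchy--Schwarz inequality gives
$$
\int_0^XT(x)\,dx\ \ge\ \sum_i\int_{A_i\cap(0,X]}\theta_i(x,a_i(x))\,dx
=\frac{X^2}{2w}+\sum_i\frac{a_i(X)^2}{2b_iw}\ \ge\ \frac{X^2}{2S}.
$$
By Lemma~\ref{lem:normal} and~\eqref{eq:real}, a $c$-competitive randomized
schedule therefore has $c(X^2/2+X)/g\ge X^2/(2S)$ for all $X$. Hence
$c\ge g/S$. \qed
\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}

One shared random number lowers the competitive ratio of the Online
Beachcombers' Problem from $2$ to less than $1.885$, and the best randomized
ratio of any given collection can be approached to any precision. The main
remaining question is the value of $\sup_{\cR}\rho(\cR)$. Two robots already
form the worst case for deterministic schedules, and we do not know whether this
remains true with randomization. It is also open whether the running time in
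Theorem~\ref{thm:ptas} can be made polynomial in $1/\epsilon$, and what can be
achieved when each robot has only private random bits.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:normal}}

Let $T^*$ be the completion time of the given schedule. Give each point to the
robot that searches it first, breaking ties by index. Any bounded segment is
covered by finitely many moves of constant velocity. So, after changing the
owners of finitely many points in each bounded set, we obtain an assignment.

Let $x\in A_i$ be a point whose owner was not changed. By time $T^*(x)$, robot
$r_i$ has traversed all of $[0,x]$ and has searched a subset of it of length
$a_i(x)$. Hence $T^*(x)\ge\theta_i(x,a_i(x))=h(x)$. The function $h$ is
continuous from the left and $T^*$ is non-decreasing, so $h(x)\le T^*(L)$ for
all $0<x\le L$. \qed

\subsection{Proof of Lemma~\ref{lem:weight}}

For $z=1$ take $\psi\equiv1$. For $z>1$ put $\zeta=z/3$,
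$\gamma=(1-\zeta)/(z-1)$ and
$$
\psi(p)=\min\Bigl\{1,\ \frac{1-p^{\gamma}}{1-\zeta}\Bigr\}.
$$
Thus $\psi(p)=1$ exactly for $p\le p_*$, where $p_*=\zeta^{1/\gamma}$.

Let $H(p)$ be the left side of~\eqref{eq:weight}. Then $H(1)=1$. For $p>p_*$,
$$
H'(p)=1-(1-\zeta)\psi(p)+(z-1)p\,\psi'(p)=1-(1-p^\gamma)-p^\gamma=0 .
$$
For $p<p_*$ we have $H'(p)=\zeta>0$. This proves~\eqref{eq:weight}. It also
gives $\frac{2z}3\int_0^1\psi=H(0)=1-\zeta p_*$. So the required bound on
$\int_0^1\psi$ is equivalent to
\begin{equation}\label{eq:pstar}
\ln\frac1{p_*}\ \ge\ \ln z+\ln\frac{7z+3}{z+9}.
\end{equation}

Let $\chi(y)=(\sinh y)/y$, which is increasing for $y>0$. Then
$$
\frac{\ln(1/p_*)}{\ln z}=\frac{3(z-1)\ln(3/z)}{(3-z)\ln z}
=\sqrt3\;\frac{\chi(\frac12\ln z)}{\chi(\frac12\ln(3/z))}.
$$
This increases on $(1,3)$ and tends to $\frac32\ln3>1.645$ as $z\to1$. Hence
$\ln(1/p_*)\ge1.645\ln z$. On the other hand,
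$$
z\,\frac{d}{dz}\ln\frac{7z+3}{z+9}=\frac{60}{7z+27/z+66}
\le\frac{60}{66+2\sqrt{189}}<0.645 .
$$
Integrating from $1$ shows that the right side of~\eqref{eq:pstar} is at most
$1.645\ln z$. \qed

\subsection{Proof of Lemma~\ref{lem:numbers}}

{\em Lower bound.} Let $k=1.25$ and $\lambda=0.965$, so that
$(1+1/k)\lambda=1.737$. Let $D(\alpha,R)$ be the left side of~\eqref{eq:gap}
minus its right side. We must show that $D\ge0$.

For $1\le R\le k+\alpha$, the derivative $\partial D/\partial R$ has the sign of
$$
(k-\lambda)R^2-k(R-1)(R-\alpha).
$$
This is a concave quadratic that is positive at $R=1$. So on this range $D$
attains its minimum at an endpoint. As $D(\alpha,1)=0$, it suffices to treat
$R\ge k+\alpha$. There, with $u=\alpha/R<4/9$, integration gives
$D=0.25+D_1(u)-D_2(\alpha)$, where
\begin{align*}
D_1(u)&=u+0.285\ln(1-u)-0.035\ln u,\\
D_2(\alpha)&=\ln(1.25+\alpha)+0.285\ln(1-\alpha)-0.035\ln\alpha .
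\end{align*}
Their derivatives are
$$
D_1'(u)=-\frac{(u-0.05)(u-0.7)}{u(1-u)},\qquad
D_2'(\alpha)=-\frac{1.25\,(\alpha^2-0.522\alpha+0.035)}{\alpha(1-\alpha)(1.25+\alpha)} .
$$
If $\alpha\le0.05$, then $D_1(u)\ge D_1(\alpha)$, and so
$D\ge0.25+\alpha-\ln(1.25+\alpha)\ge0$.

Now let $\alpha>0.05$. We have $D_1(u)\ge D_1(0.05)>0.1402$. The only local
maximum of $D_2$ is at the larger root $\alpha^*=0.44299\ldots$ of the
quadratic. Since $D_2(0.05)<0.353$ and $D_2(\alpha^*)<0.3883$, we get
$D>0.25+0.1402-0.3883>0$.

\smallskip\noindent{\em Upper bound.} For $k\ge4/3$ we have
$(1+1/k)\Phi(k)\le1.75$, because $\Phi\le1$. For $1\le k\le4/3$ we exhibit
$\beta$ and $q$ with
$$
\frac{J(k,1;\beta,q)}{\ln q}\le\frac{1.75\,k}{k+1}.
$$
For fixed $\beta$ and $q$, the left side is convex in $k$ and the right side is
concave. So on an interval it is enough to check the endpoints. We use
$(\beta,q)=(1.72,10)$ on $[1,5/4]$ and $(\beta,q)=(1.75,16)$ on $[5/4,4/3]$. In
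both cases $\bar a=0.8$ and~\eqref{eq:J} applies. The values are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(\beta,q)$ & \ $k$\ \ & \ $J/\ln q$\ \ & \ $1.75k/(k+1)$\ \ \\
\hline
$(1.72,10)$ & $1$ & $<0.869$ & $0.875$\\
$(1.72,10)$ & $5/4$ & $<0.968$ & $>0.972$\\
$(1.75,16)$ & $5/4$ & $<0.966$ & $>0.972$\\
$(1.75,16)$ & $4/3$ & $<0.996$ & $1$\\
\hline
\end{tabular}
\end{center}
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:easycase}}

Normalize $s_1=1$, and put $k=1/s_2<1$ and $\eta=1-1/w_1<1$. Then
$g=(k+\eta)/k$. Robot $r_2$ searching alone has ratio $kg=k+\eta$. So we may
assume $k+\eta\ge1.7$. Then $(k,\eta)$ lies in the triangle with vertices
$(1,1)$, $(0.7,1)$ and $(1,0.7)$.

Let $\beta=1.9$ and $q=4$, so that $\bar a=1.2$. Throughout the triangle,
$\beta\le k\beta+\eta\bar a\le q$ and $1-0.3\eta\le k$. Give $A(\beta,q)$ to
$r_2$ and the rest to $r_1$. Then $h(x)\le kx$ on $(1,\beta]$ and
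$h(x)=x-\eta\bar a$ on $(\beta,q]$. By periodicity,
$$
T(1)\le\max\{k\beta,\ q-\eta\bar a\}/q=1-0.3\eta\le k .
$$
Hence $T(x)\le kx$ on $(1,\beta]$ and $T(x)\le\max\{k\beta,x-\eta\bar a\}$ on
$(\beta,q]$. Lemma~\ref{lem:scale} gives $\rho(\cR)\le gJ(k,\eta;1.9,4)/\ln4$.

On the triangle,
$$
\frac1g=\frac12+\frac{k-\eta}{2(k+\eta)}\ \ge\
m(k,\eta):=\frac12+\min\Bigl\{\frac{k-\eta}{4},\ \frac{k-\eta}{3.4}\Bigr\}.
$$
The function $m$ is concave, and $J$ is convex in $(k,\eta)$. So it suffices to
check $J/\ln4\le1.73\,m$ at the three vertices. By~\eqref{eq:J}, the values of
$J/\ln4$ there are less than $0.864$, $0.655$ and $0.888$. The values of
$1.73\,m$ are at least $0.865$, $0.712$ and $0.994$, respectively. \qed

\end{document}
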